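# Nesterov's Accelerated Gradient Dynamics in Quadratic Games: An Elementary Proof of Paek's Stability Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of Paek's stability theorem for the Nesterov dynamics $\ddot x+\frac3t\dot x+\mathcal Gx=0$ of a quadratic game with normal pseudo-gradient matrix $\mathcal G$. The earlier proofs quote the asymptotics of Bessel functions of complex argument. Ours differentiates two quadratic forms, and the same computation serves for positive, negative and non-real eigenvalues. Normality is not needed in full. For any real $\mathcal G$, an eigenvalue outside $[0,\infty)$ causes exponential instability. For diagonalizable $\mathcal G$ with spectrum in $[0,\infty)$, the origin is Lyapunov stable, the positive modes are $\mathcal O(t^{-3/2})$, and every trajectory converges to an explicit point of the null space.

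## 1 Introduction

Nesterov's accelerated gradient descent (NAGD) [6] is modeled in continuous time by the equation of Su, Boyd, and Candès [10], an oscillator with friction coefficient $3/t$. In a quadratic game the restoring force is given by a pseudo-gradient matrix $\mathcal G$. This matrix may have non-real eigenvalues, and the convergence theory for convex minimization then no longer applies.

Paek [8, Theorem 1] determined what happens when $\mathcal G$ is normal. The dynamics are stable and convergent if the spectrum lies in $[0,\infty)$, and exponentially unstable otherwise. A later version [9] extends the instability statement to all matrices and almost all initial conditions, and the convergence statement to diagonalizable matrices. Both papers solve the modal equations in Bessel functions, as [10] does for symmetric matrices, and take the rates from the large-argument expansions of those functions. Earlier, Attouch and Peypouquet [2] examined the planar rotation as a test case, and Ochoa, Abdelgalil, and Poveda [7] proved instability for a class of non-symmetric matrices by averaging.

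This paper proves Paek's theorem without solving the equation of any nonzero mode. After a standard rescaling, we bound an energy $E$ from above and a cross term $W$ from below. The bound on $E$ gives decay in the stable case, and the quotient $W/\sqrt E$ gives growth in the unstable case. The only analytic tools are the product rule, the inequality $2rs\le r^2+s^2$, and integrating factors. The stability criterion and its rates are due to Paek, and our contribution is the proof.

Section 2 fixes the setting. Section 3 contains the scalar estimates. Section 4 deduces the theorem, compares the proof with earlier ones, and credits its classical ingredients. Section 5 works out three examples, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Notation

We write $\mathbb R_{\ge0}=[0,\infty)$, and $\Re z$, $\Im z$, $\bar z$ for the real part, imaginary part and conjugate of $z\in\mathbb C$. The Euclidean norm is $\|\cdot\|_2$. A matrix $A$ has null space $\mathcal N(A)$ and range $\mathcal R(A)$, and $A\succ0$ means that it is symmetric positive definite. A *left eigenvector* of $A$ for $\lambda$ is a nonzero complex vector $w$ with $w^\top A=\lambda w^\top$. Every eigenvalue has one.

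### 2.2 The NAGD Game Dynamics

Each of $N$ players chooses one coordinate $x_i$ of $x\in\mathbb R^N$ and pays $J_i(x)=x^\top Q_ix$. The pseudo-gradient $(\partial J_i/\partial x_i)_{i=1}^N$ equals $\mathcal Gx$ for a matrix $\mathcal G\in\mathbb R^{N\times N}$. For a fixed $t_0>0$, the dynamics are

$$\ddot x(t)+\frac3t\dot x(t)+\mathcal Gx(t)=0,\qquad t\ge t_0. \tag{1}$$

This equation is linear with continuous coefficients, so each initial state $(x(t_0),\dot x(t_0))\in\mathbb R^{2N}$ determines a unique solution on $[t_0,\infty)$. The origin is *Lyapunov stable* if for every $\varepsilon>0$ there is $\delta>0$ such that a state of norm less than $\delta$ at time $t_0$ has norm less than $\varepsilon$ at all later times. Otherwise it is *unstable*.

## 3 Energy-Based Stability Analysis

Let $w$ be a left eigenvector of $\mathcal G$ for $\lambda$. As in [8], multiplying (1) by $w^\top$ shows that the *mode* $y=w^\top x$ satisfies

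$$\ddot y+\frac3t\dot y+\lambda y=0. \tag{2}$$

Throughout this section, $y$ is a complex-valued solution of (2) on $[t_0,\infty)$.

### 3.1 The Zero Eigenvalue

**Lemma 1 (Zero modes).** *If $\lambda=0$, then*

$$\dot y(t)=\frac{t_0^3}{t^3}\,\dot y(t_0),\qquad y(t)=y(t_0)+\frac{t_0}2\Big(1-\frac{t_0^2}{t^2}\Big)\dot y(t_0).$$

*Proof.* Equation (2) says that $t^3\dot y$ is constant. Integrate once more. $\square$

### 3.2 Nonzero Eigenvalues

**Lemma 2 (Nonzero modes).** *Let $\lambda\in\mathbb C\setminus\{0\}$ and $a=|\Im\sqrt\lambda|$, so that $a=0$ exactly when $\lambda>0$.*

*(i) There is a constant $C$, depending only on $\lambda$ and $t_0$, such that for all $t\ge t_0$,*

$$|y(t)|+|\dot y(t)|\le C\,t^{-3/2}e^{at}\big(|y(t_0)|+|\dot y(t_0)|\big).$$

*(ii) If $a>0$, $y(t_0)\ne0$ and $\dot y(t_0)=0$, then there is $c>0$ such that $|y(t)|\ge c\,t^{-3/2}e^{at}$ for all $t\ge t_0$.*

*Proof.* Choose $\mu=\pm i\sqrt\lambda$ with $\Re\mu=a$, and put $u=t^{3/2}y$. Since $\ddot u=t^{3/2}\big(\ddot y+\frac3t\dot y+\frac3{4t^2}y\big)$, equation (2) becomes

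$$\ddot u=(\mu^2+q)u,\qquad q(t)=\frac3{4t^2}. \tag{3}$$

Define

$$E=|\dot u|^2+|\mu u|^2,\qquad W=2\Re(\overline{\mu u}\,\dot u),$$

and note that $W\le2|\mu u||\dot u|\le E$. Differentiate, using (3) and the identities $\mu^2+|\mu|^2=2a\mu$ and $\bar\mu\mu^2=|\mu|^2\mu$:

$$\dot E=2\Re\big((\mu^2+|\mu|^2+q)\,u\,\overline{\dot u}\big)=2aW+2q\,\Re(u\,\overline{\dot u})\le\Big(2a+\frac q{|\mu|}\Big)E, \tag{4}$$

$$\dot W=2\Re\big(\bar\mu|\dot u|^2+\bar\mu(\mu^2+q)|u|^2\big)=2a\big(E+q|u|^2\big)\ge2aW. \tag{5}$$

The constant $K=\exp\big(\int_{t_0}^\infty q/|\mu|\,dt\big)$ is finite, so integrating factors give

$$E(t)\le KE(t_0)\,e^{2a(t-t_0)},\qquad W(t)\ge W(t_0)\,e^{2a(t-t_0)}. \tag{6}$$

(i) We have $y=t^{-3/2}u$ and $\dot y=t^{-3/2}\big(\dot u-\frac3{2t}u\big)$. Hence $|y|+|\dot y|$ lies between two positive multiples of $t^{-3/2}\sqrt E$ on $[t_0,\infty)$, with constants depending only on $|\mu|$ and $t_0$. The first bound in (6) now gives the claim.

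(ii) Since $\dot y(t_0)=0$, we have $\dot u(t_0)=\frac3{2t_0}u(t_0)$, and so $W(t_0)=\frac{3a}{t_0}|u(t_0)|^2>0$. By (6), $E\ge W>0$ at all times. From $W\le2|\mu u|\sqrt E$ and both bounds in (6),

$$2|\mu|\,|u(t)|\ \ge\ \frac{W(t)}{\sqrt{E(t)}}\ \ge\ \frac{W(t_0)}{\sqrt{KE(t_0)}}\;e^{a(t-t_0)}. \tag{7}$$

Divide by $2|\mu|t^{3/2}$. $\square$

**Remark 1.** *The two forms are related by $E\pm W=|\dot u\pm\mu u|^2$. If $q$ were zero, then $\dot u\pm\mu u$ would be a multiple of $e^{\pm\mu t}$. For $a>0$, the form $W$ therefore measures the excess of the growing component over the decaying one.*

## 4 Main Results

For normal $\mathcal G$, the following statement contains every assertion of [8, Theorem 1].

**Theorem 1 (Spectral stability criterion; Paek [8, 9]).** *Let $\mathcal G\in\mathbb R^{N\times N}$ and $t_0>0$.*

*(a) **Instability.** Suppose $\mathcal G$ has an eigenvalue $\lambda\notin\mathbb R_{\ge0}$, with left eigenvector $w$, and put $a=|\Im\sqrt\lambda|>0$. Every solution of (1) with $w^\top x(t_0)\ne0$ and $\dot x(t_0)=0$ satisfies*

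$$\|x(t)\|_2\ge c\,t^{-3/2}e^{at} \tag{8}$$

*for some $c>0$ and all $t\ge t_0$. In particular, exponential growth occurs from arbitrarily small real initial states, and the origin is unstable.*

*(b) **Stability and convergence.** Suppose $\mathcal G$ is diagonalizable with all eigenvalues in $\mathbb R_{\ge0}$. Then the origin is Lyapunov stable, and a mode $y=w^\top x$ with eigenvalue $\lambda$ behaves as follows.*

- *(i) If $\lambda>0$, then $y(t)$ and $\dot y(t)$ are $\mathcal O(t^{-3/2})$.*
- *(ii) If $\lambda=0$, then $y(t)\to y(t_0)+\frac{t_0}2\dot y(t_0)$ and $\dot y(t)\to0$.*

*With $\Pi$ the projection onto $\mathcal N(\mathcal G)$ along $\mathcal R(\mathcal G)$, every solution satisfies*

$$x(t)\to\Pi\Big(x(t_0)+\frac{t_0}2\dot x(t_0)\Big),\qquad\dot x(t)\to0. \tag{9}$$

*If $\mathcal G$ is normal, then $\Pi$ is the orthogonal projection onto $\mathcal N(\mathcal G)$. If $\mathcal G\succ0$, then $(x(t),\dot x(t))\to(0,0)$.*

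*Proof. Part (a).* Apply Lemma 2(ii) to $y=w^\top x$. Since $|y|\le\|w\|_2\|x\|_2$, we obtain (8). Some standard basis vector $e_j$ has $w^\top e_j\neq0$, so (8) applies to the real initial state $(\delta e_j,0)$ for every $\delta>0$.

*Part (b).* Statement (i) is Lemma 2(i) with $a=0$, and (ii) follows from Lemma 1.

Take a real eigenbasis $v_1,\dots,v_N$ of $\mathcal G$, with eigenvalues $\lambda_i$. Its dual basis $w_1,\dots,w_N$ consists of left eigenvectors, and $x=\sum_iy_iv_i$ with $y_i=w_i^\top x$. The same two lemmas give constants $C_i$, independent of the solution, such that $|y_i(t)|+|\dot y_i(t)|\le C_i\big(|y_i(t_0)|+|\dot y_i(t_0)|\big)$ for all $t\ge t_0$. Summing over $i$,

$$\|x(t)\|_2+\|\dot x(t)\|_2\le\Big(\sum_iC_i\|v_i\|_2\|w_i\|_2\Big)\big(\|x(t_0)\|_2+\|\dot x(t_0)\|_2\big),$$

which proves Lyapunov stability. Since $\Pi=\sum_{\lambda_i=0}v_iw_i^\top$, applying (i) and (ii) to each $y_i$ gives (9).

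Finally, a normal matrix has mutually orthogonal eigenspaces, so its $\Pi$ is orthogonal. If $\mathcal G\succ0$, then $\Pi=0$. $\square$

The almost-everywhere form of instability in [9, Corollary 1] follows from the same computation.

**Corollary 1.1.** *Under the hypothesis of Theorem 1(a) on $\mathcal G$, there is a proper linear subspace $S\subset\mathbb R^{2N}$ such that every solution with initial state outside $S$ satisfies (8) for some $c>0$ and all sufficiently large $t$.*

*Proof.* Let $S$ consist of the initial states for which $u=t^{3/2}w^\top x$ is square integrable on $[t_0,\infty)$. This is a linear subspace, and it is proper by Lemma 2(ii). If a solution has $W\le0$ at all times, then (5) gives

$$2a\int_{t_0}^t|\mu u|^2\,ds\le W(t)-W(t_0)\le-W(t_0)$$

for all $t$, so its initial state lies in $S$. A solution starting outside $S$ therefore has $W(T)>0$ for some $T\ge t_0$. The only condition on the initial data used in (7) was $W(t_0)>0$, so (7) holds for $t\ge T$ with $T$ in place of $t_0$. $\square$

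### 4.1 Remarks on Earlier Proofs

The proof in [8] converts (2) into Bessel's equation and quotes the expansions of $J_1$ and $Y_1$ in a complex sector. The proof in [9] treats positive, negative and non-real eigenvalues separately, with the pairs $(J_1,Y_1)$, $(I_1,K_1)$ and $(H_1^{(1)},H_1^{(2)})$. In both papers the analytic work lies inside the quoted expansions, which already describe the large-time behavior of (2). One could instead apply Levinson's asymptotic integration theorem [4, Chapter 3] to (3), but its proof constructs special solutions through an integral equation.

Here that work is done by the two lines (4) and (5). No special solution is constructed and no asymptotic formula is needed. Nor do we have to show that real initial data give a nonzero coefficient to a growing solution, because the sign of $W(t_0)$ is read directly from the data.

The ingredients have well-known precedents:

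- The substitution leading to (3) is Liouville's. Appleby and Pal [1] combine it with Volterra equations to study weakly damped oscillators of real frequency.
- For $a=0$, estimate (4) is the classical energy proof that an integrable perturbation of a harmonic oscillator has bounded solutions; see [3] for this circle of results.
- Proving instability with an increasing indefinite form is Chetaev's method [5, Chapter 4].
- Identity (5) is a Green-type identity, and its use in Corollary 1.1 resembles Weyl's limit-point argument [4, Chapter 9].
- Paek [9] uses the unscaled energy to bound stable trajectories. In Appendix I of that paper, an identity for $t^3\Im(\bar y\dot y)$ shows that nonzero real modal data do not give the decaying Hankel solution. The rates there still come from Bessel asymptotics.

The step that removes those asymptotics is to place the factor $\bar\mu$ in the cross term and then divide by $\sqrt E$. The two bounds in (6) have the same exponent, so their quotient controls the position itself at every time.

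## 5 Worked Examples

The first two matrices are among those simulated in [8].

### 5.1 Complex Eigenvalues

For $\mathcal G=\left[\begin{smallmatrix}6&1.5\\-1.5&6\end{smallmatrix}\right]$, the vector $w=(1,i)^\top$ is a left eigenvector for $\lambda=6-1.5i$, and $|w^\top x|=\|x\|_2$ for real $x$. By Lemma 2, every nonzero trajectory released from rest has norm between two positive multiples of $t^{-3/2}e^{at}$, where $a=\sqrt{(|\lambda|-6)/2}\approx0.304$.

### 5.2 A Non-Normal Matrix of Rank One

The matrix $\mathcal G=\left[\begin{smallmatrix}1&1\\2&2\end{smallmatrix}\right]$ has eigenvalues $0$ and $3$, so Theorem 1(b) applies. The limit (9) is given by the oblique projection $\Pi=I-\mathcal G/3$.

### 5.3 A Jordan Block

For $\mathcal G=\left[\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right]$, the unbounded function $x(t)=\delta\,(-t^2/8,\,1)^\top$ solves (1) for every $\delta>0$. As [9] observes, diagonalizability cannot simply be omitted from part (b).

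## 6 Discussion and Conclusion

Paek's theorem reduces to one integration for the zero modes and two differential inequalities for all the others.

**The role of the damping.** The rescaling turns the friction $3/t$ into the prefactor $t^{-3/2}$ and the potential $q$. The bounds (6) use only two properties of $q$: integrability for the bound on $E$, and nonnegativity for the bound on $W$.

**The role of the spectrum.** A nonzero eigenvalue affects the rates only through $a=|\Im\sqrt\lambda|$. Algebraic decay and exponential growth are the cases $a=0$ and $a>0$ of the single rate $t^{-3/2}e^{at}$.

**The role of normality.** Instability requires only one left eigenvector. In the stable case, normality serves to supply an eigenbasis and to make the limiting projection orthogonal.
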